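# Necessary and Sufficient Polynomial Inequalities for Counting Statistics and the GHZ Boundary of the Triangle Scenario

Claude

*Autonomous unpublished manuscript*

The inflation technique of Wolfe, Spekkens and Fritz produces polynomial inequalities that are necessary for a distribution to arise from a causal structure with hidden variables. We prove two necessary and sufficient criteria for their principal example, the classical Triangle scenario, with binary outputs $A,B,C$ and unrestricted hidden variables. First, we determine all feasible distributions of the count $A+B+C$. They are those that satisfy one explicit inequality or its image under flipping all outputs. No symmetry is assumed. This proves the GHZ-type inequality conjectured by da Silva, Pozas-Kerstjens and Parisio for symmetric distributions.

Second, we give an inequality in all eight joint probabilities which, together with its flip, decides feasibility on an open subset of the seven-dimensional simplex. This open set is not explicit, but it contains every symmetric distribution of full support whose count lies on the feasibility boundary. We also identify every finite hidden-variable model of these boundary distributions. The W-type part of the boundary is not treated.

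## I. INTRODUCTION

Given a causal structure with hidden variables, one would like to know exactly which observed distributions it can produce. Wolfe, Spekkens and Fritz [1] derived polynomial constraints on these distributions by inflating the structure. For the Triangle scenario, their Eqs. (7) and (13) and their Theorem 3 exclude the GHZ-type and W-type distributions. These criteria are necessary but not sufficient, and their distance from the truth was left open.

Later work showed that inflation is complete in the limit of infinite order [2] and that the feasible set is semialgebraic [3]. Neither result exhibits its boundary, even for binary outputs. Gisin *et al.* [4] and da Silva and Parisio [5] found models that appear to be optimal near the GHZ-type distribution. From an extensive numerical search, da Silva, Pozas-Kerstjens and Parisio [6] conjectured the boundary within the three-dimensional family of permutation-invariant distributions. Computer-assisted inflation comes close to the conjectured GHZ boundary but leaves a gap [6, 7]. The binary Triangle is now known to support quantum nonlocality [8], which adds to the interest of exact classical bounds.

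Here we prove the whole GHZ part of the conjecture of Ref. [6] and extend it in two ways. Theorem 1 characterizes the distribution of $A+B+C$ for arbitrary models. It therefore implies every constraint on that distribution obtainable from any inflation, including Theorem 3(e) of Ref. [1]. Theorem 2 identifies a six-dimensional piece of the boundary of the full feasible set.

The proofs are variational. They use the Carathéodory reduction of Ref. [3], a rearrangement analogous to the shifting used for clique and independent-set densities in graphs [9], and first-order conditions in the spirit of Zykov symmetrization. The symmetric optimal model is that of Refs. [4–6]. What we add is the proof of its optimality and rigidity, the converse statements, and the inequality for asymmetric distributions.

## II. NOTATION AND DEFINITIONS

The Triangle scenario has independent hidden **sources** $X,Y,Z$, which we also number $1,2,3$. We name them so that $X$ feeds $B,C$, while $Y$ feeds $C,A$ and $Z$ feeds $A,B$. Outputs lie in $\{0,1\}$.

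A **model** assigns to each source finitely many values with positive weights, and has tables $A(y,z)$, $B(z,x)$, $C(x,y)$ giving the probabilities of output $1$. The outputs are independent given the sources. An entry in $(0,1)$ is **fractional**. A distribution is **feasible** if some model produces it.

Finiteness is no restriction [3]. After absorbing private noise into the sources, Carathéodory's theorem gives a model with $0/1$ tables and at most eight values per source. In particular, the feasible set is compact.

Each value $x$ has two **rows**, $B(\cdot,x)$ and $C(x,\cdot)$. A **candidate** for $X$ is any pair of rows with entries in $[0,1]$, whether or not it occurs in the model. Candidates for $Y$ and $Z$ are defined likewise.

The **law** of a distribution is $q=(q_0,q_1,q_2,q_3)$, where $q_k$ is the probability that $N=A+B+C$ equals $k$. We write $K$ for the set of laws of feasible distributions, and $m=\mathbb E[N]/3$. The triple $(m,q_0,q_3)$ is a system of affine coordinates on laws. We write $q\preceq q'$ if $m=m'$, $q_0\le q_0'$ and $q_3\le q_3'$.

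A distribution is **symmetric** if it is invariant under permutations of the parties. Each law bel to exactly one symmetric distribution. The **flip** complements all three outputs.

In a **threshold model**, source $i$ takes the levels $1,2,3$ with weights $a_i,b_i,c_i$, levels of weight zero being omitted. Each party outputs $1$ exactly when its two levels sum to at most $3$. The model is **balanced** if the weights do not depend on $i$.

## III. THE INEQUALITY

For a distribution $P$, put
$$
t=p(111),\qquad r_1=p(011),\qquad r_2=p(101),\qquad r_3=p(110),
$$
$$
s_1=1-\frac{p(100)}{p(A{=}1)},\quad s_2=1-\frac{p(010)}{p(B{=}1)},\quad s_3=1-\frac{p(001)}{p(C{=}1)},
$$
and $\Delta=s_1s_2s_3-t-r_1-r_2-r_3$. Our inequality is
$$
\Delta\le 0\qquad\text{or}\qquad t\Delta^2\le (r_1r_2+r_2r_3+r_3r_1)\,\Delta+r_1r_2r_3 . \tag{1}
$$
We regard it as satisfied when $t=0$. Otherwise the denominators are positive, and clearing them makes both alternatives polynomial.

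Threshold models explain its form. For these, when $t>0$,
$$
s_i=a_i+b_i,\quad r_1=a_1b_2b_3,\quad \Delta=b_1b_2b_3,\quad t=a_1a_2a_3+b_1a_2a_3+a_1b_2a_3+a_1a_2b_3, \tag{2}
$$
with $r_2,r_3$ obtained cyclically. They satisfy the second alternative of (1) with equality.

**Theorem 1.** *A law belongs to $K$ if and only if the symmetric distribution with that law, or its flip, satisfies (1).*

The symmetric distribution is only a device for stating this criterion. Neither the model nor its output distribution needs to be symmetric.

Let $\Sigma$ be the set of symmetric distributions of full support whose law lies on the boundary of $K$.

**Theorem 2.**

*(a) Every model whose law is that of a member of $\Sigma$ is a balanced threshold model or the flip of one, up to splitting levels into values with identical rows.*

*(b) There is an open subset $\mathcal U\supset\Sigma$ of the seven-dimensional simplex such that $P\in\mathcal U$ is feasible if and only if $P$ or its flip satisfies (1).*

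We will need several forms of the criterion in Theorem 1. Define
$$
\nu(\beta)=(3-\beta)\sqrt{\beta/(2-\beta)},\qquad 0\le\beta\le1 .
$$

**Lemma 3.** *Let $q_3>0$. There are unique $a>0$ and $b\ge0$ with $q_3=a^3+3a^2b$ and $q_2=3ab^2$. With $m_0=a^2+2ab$,*
$$
\beta q_2+(1+\beta)q_3\ \ge\ \nu(\beta)\,m_0^{3/2}\qquad(0\le\beta\le1), \tag{3}
$$
*with equality exactly when $\beta=a/(a+b)$. Put $r=q_2/3$ and $s=(q_3+2r)/m$. The following are equivalent:*

*(i) the symmetric distribution with law $q$ satisfies (1);*

*(ii) $m\ge m_0$;*

*(iii) $\beta q_2+(1+\beta)q_3\le\nu(\beta)m^{3/2}$ for some $\beta\in[0,1]$;*

*(iv) either $s^2<m$, or $r\ge(s-d)d^2$, where $d=\sqrt{s^2-m}$.*

The proof is in Appendix A. When $q_3=0$, both (i) and (iii) hold.

Let $R$ be the set of laws satisfying the criterion of Theorem 1. By (iii), $R$ is closed. Moreover,
$$
\beta q_2+(1+\beta)q_3=\beta q_0+(1-\beta)q_3+\beta(3m-1), \tag{4}
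$$
so $q\preceq q'\in R$ implies $q\in R$. Appendix B constructs a model for every law in $R$. The next section proves $K\subseteq R$.

## IV. A VARIATIONAL TECHNIQUE FOR THE TRIANGLE SCENARIO

The idea is that, in an optimal model, no candidate can improve on the values that a source already uses. For $0<\beta<1$ and $\tau\in\mathbb R$, define
$$
\ell(N)=-\tau N+\beta\binom N2+(1-2\beta)\binom N3 .
$$
Then $\ell(0)=0$, and the successive increments of $\ell$ are $-\tau$, $\beta-\tau$ and $1-\tau$. Also
$$
\Lambda:=\mathbb E[\ell]=\beta q_2+(1+\beta)q_3-3\tau m. \tag{5}
$$
Up to an additive constant, flipping replaces $(\beta,\tau)$ by $(1-\beta,1-\tau)$.

The **payoff** of a candidate is the expectation of $\ell$ when its source is frozen at that candidate. A model is **stationary** for $(\beta,\tau)$ if no candidate for any source has payoff above $\Lambda$. In that case every value has payoff exactly $\Lambda$. This remains true if a fractional entry of the value is rounded up or down, because the payoff is affine in each entry.

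We call $q\in K$ **extremal** if $q_0,q_3>0$, if $q$ is $\preceq$-maximal in $K$, and if every model with law $q$ is stationary for some $(\beta,\tau)$ with $0<\beta<1$. This notion is invariant under flipping.

### Step 1: Pass from a counterexample to an extremal law

Suppose $q^*\in K\setminus R$. For $M>0$, maximize over $K$ the function
$$
F(q)=-M(m-m^*)^2-\exp\big(-M(q_0-q_0^*)\big)-\exp\big(-M(q_3-q_3^*)\big).
$$
A maximizer has $F\ge F(q^*)=-2$. Thus every limit point of maximizers as $M\to\infty$ is $\succeq q^*$, and so lies outside $R$. Since $R$ is closed, for some $M$ there is a maximizer $q\notin R$.

This law has $q_0,q_3>0$. It is maximal because $F$ is strictly increasing in $q_0$ and $q_3$. By (4) and (5), the differential of $F$ at $q$ is a positive multiple of $d\Lambda$ for some $0<\beta<1$ and $\tau$. Adding a candidate with small weight cannot increase $F$, so every model with law $q$ is stationary. Hence $q$ is extremal.

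It remains to show that every extremal law lies in $R$. In Steps 2–4, all models have an extremal law.

### Step 2: Align the outputs fed by each source

Let $u(y)=p(C{=}1|y)$ and $v(z)=p(B{=}1|z)$. Replace $X$ by a uniform variable on $[0,1]$, and set $C=\mathbf 1[X\le u(y)]$ and $B=\mathbf 1[X\le v(z)]$. This preserves $m$. Given $(y,z)$, the probabilities of $B=C=1$ and of $B=C=0$ both increase by
$$
\min(u,v)-\mathbb E_x[BC]=\min\big(\mathbb E_x[B(1-C)],\ \mathbb E_x[C(1-B)]\big)\ge0 .
$$
By maximality, this vanishes for every $(y,z)$. Consequently,
$$
\text{there are no } x,x',y,z \text{ with }\ B(z,x)>0,\ C(x,y)<1,\ B(z,x')<1,\ C(x',y)>0. \tag{6}
$$
Here $x=x'$ is allowed, so at most one row of any value contains fractional entries.

The derivative of $\Lambda$ with respect to $A(y,z)$ is now the weight of $(y,z)$ times $h(u,v)-\tau$, where
$$
h(u,v)=(1-\beta)\min(u,v)+\beta\max(u,v).
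$$
Stationarity therefore gives
$$
A(y,z)>0\ \Rightarrow\ h(u,v)\ge\tau,\qquad A(y,z)<1\ \Rightarrow\ h(u,v)\le\tau. \tag{7}
$$
These statements hold for every source and party. In (7), $u$ and $v$ are always the probabilities that the other two parties output $1$, given the two values in question.

We also have $0<\tau<1$. If $\tau\le0$, then $\ell$ is nondecreasing and $\ell(2)>\ell(0)$. Since $q_0>0$, the candidate $B\equiv C\equiv1$ would have payoff above $\Lambda$. Flipping excludes $\tau\ge1$.

### Step 3: Remove redundant values

Let $n_X$ be the number of values of $X$, and let $f_A$ be the number of fractional entries of $A$. A model is **reduced** if distinct values of a source differ in both of their rows, and
$$
n_X+f_B+f_C\le3\qquad\text{and cyclically.} \tag{8}
$$

**Lemma 4.** *A model with an extremal law can be made reduced by finitely many operations, each of which preserves the law and alters only one source and its rows.*

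*Proof.* If two values share one row, merge them and take the weighted average of their other rows.

If (8) fails, take as variables the weights $w_x$ and, for each fractional entry in the rows of $x$, its product with $w_x$. These range over a polytope of dimension $n_X-1+f_B+f_C\ge3$, with the given model in its relative interior. Only one row of each value varies, by (6), so the law is an affine function on this polytope. By stationarity, $\Lambda$ is constant on it. The image therefore has dimension at most two. Move along a line of constant law until a weight vanishes or a fractional entry reaches $0$ or $1$.

Both operations decrease the pair (number of values, number of fractional entries) lexicographically. ∎

In a reduced model, the values of each source can be numbered $1,2,\dots$ so that both rows decrease entrywise. Indeed, suppose $B(z,x)>B(z,x')$ for some $z$. Then (6) forces $C(x,\cdot)\ge C(x',\cdot)$. These rows are distinct, so (6) in turn forces $B(\cdot,x)\ge B(\cdot,x')$. We use this numbering, which a flip reverses.

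### Step 4: Classify the reduced models

**Proposition 5.** *Consider a reduced model with an extremal law $q$. After a flip if necessary, either the model is a balanced threshold model, or $q$ satisfies Lemma 3(iii) with strict inequality.*

Either conclusion puts $q$ in $R$. Together with Step 1, Lemma 4 and Appendix B, this proves Theorem 1.

*Proof.* For sets $S$ and $T$ of values of $Y$ and $Z$, write $|S|,|T|$ for their weights. Let $A(S,T)$ be the probability that $A=1$, $y\in S$ and $z\in T$. The candidate $C=\mathbf 1_S$, $B=\mathbf 1_T$ has payoff $-\tau\mathbb E[A]+V(S,T)$, where
$$
V(S,T)=-\tau(|S|+|T|)+\beta\big(A(S,Z)+A(Y,T)+|S||T|\big)+(1-2\beta)A(S,T). \tag{9}
$$
In particular, $V(\emptyset,\emptyset)=0$ and $V(Y,Z)=\beta-2\tau+\mathbb E[A]$.

**Case 1: a source has one value.** Say it is $Z$, so that $A$ and $B$ are independent. Pass to the model with the same distribution in which $Y$ is the bit $A$ and $X$ is the bit $B$. Neither bit is constant, since $q_0,q_3>0$. This model is also stationary, and after a flip we may assume $\beta\le\tau$.

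By (7), $C=A$ whenever $A=B$. When $A\ne B$, either $C=0$ or $\beta=\tau$, and in both cases $\ell=-\tau$. The values $X=0$ and $Y=0$ have payoffs $-\tau\mathbb E[A]$ and $-\tau\mathbb E[B]$. So these two means equal a common $\mu$, and $\Lambda=-\tau\mu$. Equating the payoff of $X=1$ to $\Lambda$ gives $\mu(1+\beta-\tau)=\tau$.

The candidate $A\equiv B\equiv0$ for $Z$ gives $\mathbb E[C]\ge\mu>\mu^2$. Thus $C=1$ sometimes occurs with $A\ne B$, which forces $\beta=\tau=\mu$. The candidate $A\equiv B\equiv1$ gives $-\tau+(1-\tau)\mathbb E[C]\le-\tau^2$, that is, $\mathbb E[C]\le\tau$. Hence $m=\tau$, and (5) yields
$$
\beta q_2+(1+\beta)q_3=2\tau^2<\frac{(3-\tau)\tau^2}{\sqrt{2-\tau}}=\nu(\beta)m^{3/2}.
$$

In the remaining cases every source has two or three values.

**Case 2: there is a fractional entry.** We show that this is impossible. Say the entry is $\varphi$ and lies in $A$. By (8), it is the only one, and $n_Y=n_Z=2$. Up to a flip and the exchange of $Y$ with $Z$, the table $A$, with $y$ indexing rows, is
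$$
\begin{pmatrix}\varphi&0\\0&0\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}1&\varphi\\0&0\end{pmatrix}.
$$

Describe the values of $X$ by pairs $(S,T)$ as above. Exactly one has $S=\{1\}$, and exactly one has $T=\{1\}$. Suppose these are different values. Then $X$ has just two values, which are either $(\{1\},Z),(\emptyset,\{1\})$ or $(Y,\{1\}),(\{1\},\emptyset)$.

The first value has one row identically $1$, and (7) at a zero of its other row gives $\tau\ge\beta$. The second has one row identically $0$, and (7) at a one of its other row gives $\tau<\beta$, because no row or column of $A$ is identically $1$. This is a contradiction.

So $X$ has a value $*=(\{1\},\{1\})$, of weight $\xi>0$. Its other values are among $(Y,Z)$, of weight $\xi_1\ge0$, and $(\emptyset,\emptyset)$. Write $V_*=V(\{1\},\{1\})$, and let $\eta,\zeta$ be the weights of the first values of $Y,Z$.

*First table.* Round $\varphi$ down in the value $y=1$. The result differs from $y=2$ only in the entry $C(*,y)$, and the payoffs differ by $\xi(\beta\zeta-\tau)$. Both payoffs equal $\Lambda$, so $\beta\zeta=\tau$. Likewise $\beta\eta=\tau$. Now (9) gives
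$$
V(Y,Z)-V_*=\beta(1-\eta)^2>0,
$$
contradicting stationarity.

*Second table.* Round $\varphi$ up in $z=2$ and compare with $z=1$. The payoffs differ by $\xi(\eta-\tau)$, so $\eta=\tau$. Applying (7) at $\varphi$ gives $\xi_1+\beta\xi=\tau$. Rounding $\varphi$ down in $y=1$ and comparing with $y=2$ then gives
$$
0=\xi(\beta\zeta-\tau)+\zeta(\xi_1+\xi-\tau)=\xi(\zeta-\tau).
$$
With $\eta=\zeta=\tau$, Eq. (9) becomes
$$
V_*=\tau\big[\beta\varphi(1-\tau)-(1-\beta)\tau\big],
$$
$$
V_*-V(Y,Z)=(1-\tau)\big[(1-\beta)\tau(2-\varphi)-\beta(1-\tau)\big].
$$
Both must be nonnegative. Together they imply $\varphi(2-\varphi)\ge1$, which is false.

**Case 3: all entries are $0$ or $1$.** Each table is monotone, with distinct rows and distinct columns. It therefore equals $\mathbf 1[i+j\le\theta]$, where $\theta=3$ for a $2\times3$ table and $\theta\in\{n,n+1\}$ for an $n\times n$ table. Flipping fixes the rectangular table and exchanges the two square ones.

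Suppose all sources have $n$ values and both square types occur. After a flip and relabelling, $A$ has $\theta=n+1$, while $B$ and $C$ have $\theta=n$. Then (7) at $A(1,n)=1$ gives $\tau<\beta$, and (7) at $C(n,1)=0$ gives $\tau\ge\beta$. So the square tables all have one type. This also holds if the sizes differ, since then only one table is square.

After a flip, we therefore have a threshold model with $a_i,b_i>0$ and $c_i\ge0$. Put
$$
s_i=a_i+b_i,\qquad \gamma_i=\frac{\tau-\beta s_i}{a_i},\qquad \sigma_i=\frac{\tau-a_i}{b_i}.
$$
Let $V_1,V_2$ be the values of (9) at levels $1,2$ of source $i$. For $\{i,j,k\}=\{1,2,3\}$,
$$
V_2=a_ja_k(1-\beta-\gamma_j-\gamma_k),\qquad V_1-V_2=b_jb_k(\beta-\sigma_j-\sigma_k). \tag{10}
$$
The three equations $V_1=V_2$ give $\sigma_i=\beta/2$ for all $i$. Hence
$$
\beta s_i=2\tau-(2-\beta)a_i,\qquad \gamma_i=2-\beta-\tau/a_i .
$$
Comparison with the candidate $(\emptyset,\emptyset)$ gives $\gamma_j+\gamma_k\le1-\beta$, with equality if $c_i>0$.

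If $a_i>a_j$, then $s_i<s_j\le1$, so $c_i>0$. It follows that $\gamma_j+\gamma_k=1-\beta\ge\gamma_i+\gamma_k$, contradicting $\gamma_i>\gamma_j$. Thus all $a_i$ agree, and so do all $s_i$. The model is balanced. ∎

## V. THE BOUNDARY IN SEVEN DIMENSIONS

We now prove Theorem 2. Fix $P^*\in\Sigma$, with law $q^*$. Since $q^*$ is not interior to $K=R$, neither $q^*$ nor its flip satisfies (iii) strictly. Thus $m\le m_0$ holds for both, with equality for at least one.

Consider an orientation with equality. Then $P^*$ is produced by the balanced threshold model with weights $a,b,c>0$, where $s=a+b=1-c$. Set
$$
\beta=a/s,\qquad \tau=a+\beta b/2=\tfrac12\nu(\beta)\sqrt m. \tag{11}
$$
Equality holds in (3) at $q^*$, so its two sides have the same differential there. Hence
$$
d\Lambda=3\tau\,d(m_0-m). \tag{12}
$$

**Lemma 6.** *In this model, with parameters (11), the candidates of maximal payoff for each source are exactly its three levels. This remains true when levels are split into identical values.*

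*Proof.* We first show that $c<b$. Put $k=\sqrt m$, so that $a<k<1$. For the flipped law and the parameter $1-k$, the strict form of (iii) simplifies to
$$
kq_2<(1+k)(k^3-q_3).
$$
Here $q_2=3(k^2-a^2)^2/(4a)$ and $k^3-q_3=(k-a)^2(2k+a)/2$. So the condition is
$$
3k\Big(1+\frac{k^2}{a(2k+a)}\Big)<2(1+k).
$$
The left side decreases in $a$, and at $a=k^2$ the condition reduces to $k<1$. Since $c\ge b$ is equivalent to $a\ge k^2$, it would make $q^*$ an interior point. Thus $c<b$.

Let $(S,T)$ be a $0/1$ candidate of maximal payoff. Per unit weight, the gain from including $y$ in $S$ is
$$
-\tau+\beta|T|+(1-\beta)\,p(A{=}1,\,z\in T\,|\,y)+\beta\,p(A{=}1,\,z\notin T\,|\,y).
$$
This strictly decreases with the level of $y$. So $S$ is an initial segment, and likewise $T$. The gain is then $h(p(A{=}1|y),|T|)-\tau$, and
$$
h(s,0)=h(a,a)=a<\tau<a+\beta b=h(s,a). \tag{13}
$$
Consequently, if either of $S,T$ is $\emptyset$, $\{1\}$ or $\{1,2\}$, the other is the same segment. These are the three levels, and (10) gives $V=0$ for each. The only other possibility has
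$$
V(Y,Z)=\beta-2\tau+m=ac(c-b)/s<0 .
$$

A fractional maximizer would yield, by rounding, two $0/1$ maximizers differing in one entry. There are no such pairs. Finally, when levels are split, the payoff depends only on the averages of the candidate's rows over each level. ∎

### Proof of Theorem 2(a)

We first check that $q^*$ is extremal. In both orientations, (3) shows that the left side of (iii) is at least the right side for all $\beta$, strictly so at $\beta=0$ and $\beta=1$. By (4), any $q'\succeq q^*$ with $q'\ne q^*$ fails (iii) in both orientations. So $q^*$ is maximal.

Take any model with law $q^*$. Let $D$ be the convex hull of the vectors $q'-q^*$, where $q'$ is the law obtained by freezing one source at a candidate. Each $\delta\in D$ is the derivative of the law along a curve of models. Indeed, one adds the candidates with small weights, and the entries between two new values matter only at second order.

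Each orientation with $m=m_0$ supplies a functional $d\Lambda$ as in (12). No $\delta\in D$ makes all these functionals positive, since the curve would then leave $R$. By the minimax theorem, some convex combination of them is nonpositive on $D$. This combination is again of the form $d\Lambda$ with $0<\beta<1$. So the model is stationary, and $q^*$ is extremal.

Now apply Lemma 4 to the given model. By Proposition 5, the final model is a balanced threshold model, after a flip if necessary. We undo the operations one at a time.

Suppose the model after an operation on $X$ is this threshold model, with levels possibly split. The previous values of $X$ are candidates for it, with average payoff $\Lambda$ for the parameters (11). By Lemma 6, each is one of the three levels. Conditional on these levels, $(q_2,q_3)$ equals
$$
(b^2,\ a^2+2ab),\qquad(2ab,\ a^2),\qquad(0,0).
$$
These points are affinely independent, so the total weights of the levels were $a,b,c$. Induction proves (a). ∎

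### Proof of Theorem 2(b)

On distributions of full support, let $\Delta_0$ be the positive root of
$$
t\Delta_0^2=(r_1r_2+r_2r_3+r_3r_1)\Delta_0+r_1r_2r_3,
$$
and put $G=\Delta-\Delta_0$. The function $G$ is smooth and vanishes on threshold models, and (1) says $G\le0$.

On symmetric distributions, $G=(a+b)^3\big((m_0/m)^3-1\big)$, with $a,b$ as in Lemma 3. Since $G$ is invariant under permutations of the parties, its differential at $P^*$ depends only on the variation of the law. In an orientation with $m=m_0$, Eq. (12) therefore gives
$$
dG=\kappa\,d\Lambda\quad\text{at }P^*,\qquad\kappa>0, \tag{14}
$$
in all seven directions.

*Necessity.* Suppose feasible distributions $P_n\to P^*$ violate both (1) and its flip. Realize them with $0/1$ tables and at most eight values per source. Passing to a subsequence, we may assume that the tables are fixed and the weights converge.

Call a value *surviving* if its limiting weight is positive. By (a), after a flip if necessary, the surviving values form the threshold model, and so have levels. Every other value defines a candidate by restricting its rows to surviving values. If that candidate is one of the three levels, assign the value this level. Otherwise call the value *stray*.

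We modify the model of $P_n$ in two stages, staying within $o(1)$ of $P^*$ throughout.

First, an entry between two values with levels can disagree with the threshold rule only if neither value survives. Move each such entry continuously to its threshold value. By (14), the derivative of $G$ in an entry $A(y,z)$ is
$$
w_yw_z\big[\kappa(h(u,v)-\tau)+o(1)\big],
$$
where $w_y,w_z$ are the weights and $u,v\in\{0,a,s\}$ are determined by the levels. By (13), these changes do not decrease $G$ for large $n$.

Second, shrink the weight of each stray value to zero, rescaling the other weights of its source. The derivative of $G$ in this weight is $\kappa(\text{payoff}-\Lambda)+o(1)$. This is negative by Lemma 6, so again $G$ does not decrease.

The result is a threshold model with split levels, for which $G=0$. Thus $G(P_n)\le0$, a contradiction.

*Sufficiency.* In an orientation with $m=m_0$, vary the six weights $a_i,b_i$, and mix the candidate $(Y,Z)$ into $X$ with weight $\varepsilon$. The resulting distribution is polynomial in these seven parameters, and we use the same formula for $\varepsilon<0$.

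At $\varepsilon=0$, the six weights are smooth functions of the distribution, since (2) gives $a_i=s_ir_i/(\Delta+r_i)$. Their six tangent vectors are therefore independent, and they lie in $\ker dG$. By (14) and Lemma 6, $\partial G/\partial\varepsilon<0$. So the parametrization is a local diffeomorphism under which $G\le0$ corresponds to $\varepsilon\ge0$. Every nearby distribution satisfying (1) is thus feasible.

In an orientation with $m<m_0$, inequality (1) fails throughout a neighbourhood of $P^*$. This proves the equivalence near $P^*$. We take $\mathcal U$ to be the union of these neighbourhoods over $\Sigma$. ∎

## VI. EXAMPLES AND CONSEQUENCES

**The conjectured inequality.** Identify our output $1$ with the output $+1$ of Ref. [6]. In the notation of Lemma 3, the left side of their Eq. (6) is
$$
2048\,m^4(s-d)\big[r-(s-d)d^2\big].
$$
Their test also accepts distributions for which $d$ is imaginary. It is therefore condition (iv) together with its flip. Theorem 1 proves that the test is valid, and Theorem 2(b) proves that it is tight along $\Sigma$.

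**Comparison with inflation.** Consider the line of laws with $q_0=q_3=(1+3v)/8$ and $q_1=q_2$, which are those of the GHZ-type distribution mixed with white noise. For these noisy distributions, Eq. (7) of Ref. [1] gives $v\le1/2$. Later bounds are $2\sqrt3-3$ [2], $\sqrt2-1$ [4] and $0.36629$ [7].

The line is flip-invariant and ordered by $\preceq$, so it leaves $K$ where $m_0=1/2$. This gives $4a^4-8a+3=0$ and $v=2a+1/a-3=0.36214\ldots$, the value proposed in Ref. [5]. The bound holds for every distribution with such a law, symmetric or not.

**Larger alphabets and a nonclassical source.** The necessary condition of Theorem 1 applies to arbitrary outputs, with $A,B,C$ taken as indicators of any three local events.

It also holds if $Y$ and $Z$ are classical while $X$ is replaced by any no-signalling box with inputs $z$ and $y$, for instance a quantum state. The marginals $u(y)$ and $v(z)$ are then still defined. The rearrangement of Step 2 gives a classical model whose law is $\succeq q$, and hence $q\in R$.

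## VII. CONCLUSIONS

For the binary Triangle scenario, inequality (1) and its flip describe all feasible counting statistics. They also describe the full feasible set in a neighbourhood of $\Sigma$. In both settings, no inflation can supply a stronger constraint.

We make no claim that the unsymmetrized criterion holds outside $\mathcal U$. The count also cannot detect the W-type distribution, whose law is that of the deterministic output $100$. The W-type boundary conjectured in Ref. [6] therefore remains open, as does the validity of Theorem 1 when two or three sources are quantum.

---

[1] E. Wolfe, R. W. Spekkens, and T. Fritz, "Polynomial inequalities for causal inference with hidden variables," manuscript dated March 29, 2016, to which our equation and theorem numbers refer. See also "The inflation technique for causal inference with latent variables," J. Causal Inference **7**, 20170020 (2019).

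[2] M. Navascués and E. Wolfe, "The inflation technique completely solves the causal compatibility problem," arXiv:1707.06476.

[3] D. Rosset, N. Gisin, and E. Wolfe, "Universal bound on the cardinality of local hidden variables in networks," Quantum Inf. Comput. **18**, 910 (2018).

[4] N. Gisin, J.-D. Bancal, Y. Cai, P. Remy, A. Tavakoli, E. Zambrini Cruzeiro, S. Popescu, and N. Brunner, "Constraints on nonlocality in networks from no-signaling and independence," Nat. Commun. **11**, 2378 (2020).

[5] J. M. da Silva and F. Parisio, "Numerically assisted determination of local models in network scenarios," Phys. Rev. A **108**, 052602 (2023).

[6] J. M. da Silva, A. Pozas-Kerstjens, and F. Parisio, "Local models and Bell inequalities for the minimal triangle network," arXiv:2503.16654 (2025).

[7] V. Gitton and R. Renner, "The elegant joint measurement is non-classical in the triangle network," arXiv:2510.15143 (2025), Sec. 6.1.

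[8] E. Don, J. Bavaresco, P. Lipka-Bartosik, N. Gisin, N. Brunner, and A. Pozas-Kerstjens, "Minimal example of quantum network Bell nonlocality," arXiv:2605.00981 (2026).

[9] H. Huang, N. Linial, H. Naves, Y. Peled, and B. Sudakov, "On the densities of cliques and independent sets in graphs," arXiv:1211.4532.

## Appendix A: Equivalent Forms of the Inequality

We prove Lemma 3. If $q_2=0$, then $b=0$ and $a=q_3^{1/3}$. Otherwise $\rho=a/b$ is the unique positive solution of $\rho^2+3\rho=3q_3/q_2$, and $q_2$ then fixes the scale.

Inequality (3) is homogeneous in $(a,b)$, so assume $m_0=1$ and $0<a\le1$. Its left side is
$$
f(a)=\frac{3\beta(1-a^2)^2}{4a}+\frac{(1+\beta)(3a-a^3)}2,
\qquad
f'(a)=\frac{3(1-a^2)}{4a^2}\big[(2-\beta)a^2-\beta\big].
$$
For $\beta>0$, the unique minimum is at $a^2=\beta/(2-\beta)$, which is equivalent to $\beta=a/(a+b)$. The minimum value is $\nu(\beta)$. For $\beta=0$, the inequality is strict. This proves (3) for all $a>0$ and $b\ge0$, and with it the equivalence of (ii) and (iii).

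For the symmetric distribution, $r_i=r$ and $s_i=s$. The unique nonnegative root of $q_3x^2-3r^2x-r^3$ is $b^3$. Hence (1) says $\Delta\le b^3$, that is, $s^3\le(a+b)^3$. Since $sm=q_3+2r=(a+b)m_0$, this is (ii).

Finally, the left side of (iii) equals $(1+\beta)sm-(2-\beta)r$. If $s^2<m$, then (iii) holds with $\beta=1$. Otherwise, (3) applied to the pair $(s-d,d)$ gives
$$
(1+\beta)sm-(2-\beta)(s-d)d^2\ge\nu(\beta)m^{3/2},
$$
with equality for one $\beta$. So (iii) is equivalent to $r\ge(s-d)d^2$. This last argument needs only $m>0$. ∎

## Appendix B: Models for All Laws That Satisfy the Inequality

We prove $R\subseteq K$. If $q_0=0$ or $q_3=0$, make $C$ constant and let $Z$ generate a suitable pair $(A,B)$. Otherwise, after a flip, we may assume that $q_0,q_3>0$ and $m\ge m_0$.

We exhibit a connected family of threshold models with the prescribed $q_2$ and $q_3$. In this family, $p(N{=}1)$ takes a value at most $q_1$, and $p(N{=}0)$ has infimum zero. The intermediate value theorem then gives the law $q$.

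If $q_2=0$, take $b_i=0$ and $a_1a_2a_3=q_3$. The balanced member has mean output $m_0\le m$, and so has $p(N{=}1)\le q_1$. The member $(a_1,a_2,a_3)=(1,1,q_3)$ has $p(N{=}0)=0$.

If $q_2>0$, parametrize threshold models by $s_i=a_i+b_i$ and $\rho_i=a_i/b_i$, and put $L=\rho_1+\rho_2+\rho_3$. By (2), the model has the prescribed $q_2,q_3$ exactly when
$$
\prod_i(1+\rho_i)=1+\frac{q_2+q_3}{q_2}L,\qquad s_1s_2s_3=q_2+q_3+\frac{q_2}{L}. \tag{B1}
$$
With $\rho=a/b$ from Lemma 3, the first equation holds at $\rho_1=\rho_2=\rho_3=\rho$. For $L\ge3\rho$, its right side lies in $(1+L,\ (1+L/3)^3]$, because $((1+L/3)^3-1)/L$ is increasing.

The product $(1+L-2x)(1+x)^2$ increases strictly through this interval as $x$ runs over $(0,L/3]$. So the first equation has a unique solution of the form $(L-2x,x,x)$ with $x$ in this range, and it depends continuously on $L$. The tuples $(L,s_1,s_2,s_3)$ with $L\ge3\rho$ and $0<s_i\le1$ that satisfy the second equation form a connected set. This is our family.

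If $a+b\le1$, the family contains the balanced model, for which $p(N{=}1)\le q_1$. If $a+b>1$, the right side of the second equation in (B1) decreases from $(a+b)^3>1$ towards $q_2+q_3<1$. The family then contains a model with all $s_i=1$, for which $p(N{=}1)=0$.

Finally, let $L\to\infty$ with $s_1=s_2=1$. Since $\rho_1\ge L/3$, we have $a_1\to1$. Thus $p(C{=}1)\to1$ and $p(N{=}0)\to0$, as required. ∎
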